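# Static Bundle Pricing without Overbooking

Claude

*Autonomous unpublished manuscript*

## Abstract

Static bundle pricing is constant-competitive for independent single-minded buyers once each of the $m$ items has about $\log m$ copies. The menus behind this guarantee are overbooked: they list more copies than exist, so a buyer who selects a listed bundle may be turned away. We ask what is lost if the seller must instead divide the inventory into priced packages before any buyer arrives.

We show that the supply needed for a constant ratio becomes $\widetilde\Theta(m)$. For every fixed $\varepsilon>0$, a supply of $O(m\log^7 m)$ copies per item guarantees that a $(2+\varepsilon)$-competitive packaged menu exists for single-minded buyers. Conversely, $o(m)$ copies do not suffice for any constant ratio. For bundles of size at most $d$, the worst-case ratio is $\Omega(\log d/\log\log d)$ at every supply $B$. These lower bounds use Bernoulli values, an adaptively chosen arrival order, and buyers who accept a price equal to their value.

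For constant $B$, the known rates require neither overbooking nor single-mindedness. Packaged menus achieve $O(Bm^{1/(B+1)})$ for arbitrary monotone valuations. They achieve $O(Bd^{1/B})$ when buyers need at most $d$ items and the order does not depend on unrevealed valuations. The latter guarantee becomes $O(\log d)$ for $B\ge\log d$, which nearly matches our lower bound.

## 1 Introduction

One way to sell a limited inventory to a stream of buyers is to pack it, label every package with a price, and let the buyers help themselves. The seller takes no decision after the shop opens, and everything on display can be bought. We study the social welfare of this format when buyers have complementarities. Valuations are drawn from known distributions, and the benchmark is a prophet who sees all of them in advance.

**General Background.** Prophet inequalities go back to Krengel and Sucheston (1977) and Samuel-Cahn (1984), and were connected to posted prices by Hajiaghayi et al. (2007). Feldman et al. (2015) proved that static item prices are $2$-competitive for XOS buyers, and that they lose a factor linear in the bundle size $d$ under complementarities. Dütting et al. (2017) obtained the ratio $4d-2$, and Correa et al. (2022) obtained $d+1$. Feldman et al. (2013) studied packaging the items before pricing them, under full information. Chawla et al. (2019) brought this format to the Bayesian setting. For buyers who demand intervals, they achieved a constant ratio with $O(\log d)$ copies per item.

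**Context and Motivation.** Fotakis, Platanos and Tolias (2025) went beyond intervals. With $B$ copies per item, their static bundle prices are $O(d^{1/B})$-competitive for single-minded buyers with bundles of size at most $d$. They are $O(m^{1/(B+1)})$-competitive for general single-minded buyers and for network routing. Logarithmic supply again gives a constant ratio.

The selling format, however, has changed. Their menu gives every bundle its own quota, and the quotas of the bundles containing an item may add up to far more than its supply. When the item runs out, buyers who select those bundles are refused. We call such a menu *overbooked*. This raises two questions:

> 1. *How much supply is needed for a constant competitive ratio if overbooking is not allowed?*
> 2. *Is overbooking responsible for the exponential improvement with the first few copies?*

**Contribution in a Nutshell.** For single-minded buyers, the answer to the first question is $\widetilde\Theta(m)$. Overbooking therefore reduces the required supply exponentially. Without it, no supply that depends only on $d$ gives a constant ratio, in contrast to the case of intervals.

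The answer to the second question is no. For constant $B$, we obtain both rates without overbooking, and for buyers who need not be single-minded. The rate $m^{1/(B+1)}$ holds against the same adversary as in Fotakis et al. (2025). The rate $d^{1/B}$ holds against a weaker, adaptive adversary.

## 2 Model, Technical Overview and Main Results

**Model.** There is a set $\mathcal M$ of $m\ge2$ items, and item $e$ has $c(e)\ge B$ copies. Each buyer $b$ independently draws a monotone valuation $v_b$, with $v_b(\emptyset)=0$, from a known distribution of finite support. A valuation is *$d$-bounded* if $v(T)=\max\{v(S):S\subseteq T,\ |S|\le d\}$ for all $T$. It is *single-minded* if it takes one value on the supersets of some bundle and is zero elsewhere. We write $\mathrm{OPT}$ for the expected optimal welfare.

A *packaged menu* is a multiset of priced subsets of $\mathcal M$, called packages, in which every item $e$ occurs at most $c(e)$ times. Each package can be sold once. An arriving buyer purchases a utility-maximizing collection of unsold packages. She takes no package that adds nothing to her value. As in Fotakis et al. (2025), she accepts a price equal to her value. Other ties are broken by any rule that does not look at future buyers.

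An *adaptive* adversary chooses each next buyer after seeing the menu and the past. An *almighty* adversary also sees all valuations in advance. A menu with welfare $\mathrm{ALG}$ is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/\rho$. Both adversaries see the menu, so randomizing it does not help.

### 2.1 Upper Bounds

**Pricing Single Copies.** We first sell copies separately, at geometrically increasing prices. The revenue from the copies already sold then compensates for the utility lost to the next price. For bundles of size $d$, it suffices that the prices of an item span a factor of $2d$.

**Theorem 1.** *For $d$-bounded valuations with $d\ge2$, some packaged menu is $2B\big((2d)^{1/B}-1\big)$-competitive against an adaptive adversary.*

**Theorem 2.** *For arbitrary monotone valuations, some packaged menu is $4(B+1)\big((32m)^{1/(B+1)}-1\big)$-competitive against an almighty adversary.*

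Theorem 2 includes network routing, where a buyer values the edge sets that contain a path between her terminals. As $B$ grows, the two ratios level off at $O(\log d)$ and $O(\log m)$.

**Nearly Linear Supply.** To reach a constant, we start from the dual prices of the ex-ante linear program. The difficulty is that many buyers may have zero utility at these prices, while the program serves only some of them.

We resolve their indifference with small discounts on larger and larger packages, until each buyer who is still indifferent wants a single package. Every kind of package needs a safety stock, so the required supply is governed by the number of kinds that contain a given item. A rank argument bounds this number by $\widetilde O(m^2)$. To reach $\widetilde O(m)$, we charge a concave cost for the use of each package. At a minimizer, the first-order conditions provide the discounts. The second-order conditions limit the use of unpopular packages by the buyers who remain indifferent.

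**Theorem 3.** *There is an absolute constant $C$ with the following property. If $\varepsilon\in(0,1)$, the buyers are single-minded, and $B\ge C\varepsilon^{-4}m\log^7(m/\varepsilon)$, then some packaged menu is $(2+\varepsilon)$-competitive against an almighty adversary.*

Here both the bundle and the value of a buyer may be random. The theorem asserts existence; we do not bound the running time or the precision of the prices.

### 2.2 Lower Bounds

We divide the items into large classes. Every buyer wants one item from each class and some additional items from arbitrary classes. Requests are diverse enough that a small package rarely contains two items of the same request. They are also plentiful enough that the adversary can steer the additional items into any class it likes. It uses this freedom to raise a few class prices until almost all requests are unaffordable, while only a small fraction of the achievable welfare has been collected.

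**Theorem 4.** *For every $B\ge1$, there are instances with exactly $B$ copies per item, single-minded buyers with known bundles, and i.i.d. Bernoulli values, on which every packaged menu has the following ratio against an adaptive adversary:*

1. *$\Omega(\log d/\log\log d)$, with bundles of size at most $d$, for any sufficiently large $d$;*
2. *$\Omega\big(\log\log(m/B)/\log\log\log(m/B)\big)$, with $m$ items, whenever $m/B$ is sufficiently large.*

*The constants and the thresholds on $d$ and $m/B$ are absolute.*

These instances belong to the model of Fotakis et al. (2025), so overbooked menus are $O(1)$-competitive on them when $B\ge\log d$. Theorems 3 and 4 answer our first question.

**Corollary 5.** *For single-minded buyers, against either adversary, a supply of $\Omega(m)$ is necessary and a supply of $O(m\log^7m)$ is sufficient for packaged menus to be $O(1)$-competitive on all instances.*

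## 3 Related Work

**Prices that Rise with Sales.** Geometric prices are a standard tool of online allocation (Awerbuch et al., 1993; Bartal et al., 2003; Krysta and Vöcking, 2012). Chawla et al. (2025) used them for prophet inequalities with XOS buyers, balancing revenue and utility copy by copy. Theorem 1 adapts their argument to complements. At $B=1$, it gives the ratio $4d-2$ of Dütting et al. (2017).

**Ties.** Dual item prices are nearly optimal for $B\gg\log m$ if ties have probability zero, or if the seller may ration indifferent buyers as the linear program prescribes (Chawla et al., 2017; see also Chawla et al., 2025). Theorem 4 therefore depends on atoms in the distributions and on the absence of such rationing. The quotas of Fotakis et al. (2025) perform this rationing, and our results measure how well physical inventory can replace them. Hsu et al. (2016) and Cohen-Addad et al. (2016) study other failures of coordination caused by ties.

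**Lower Bounds.** For arbitrary online algorithms, Fotakis et al. (2025) prove a bound of $\Omega((d/\log d)^{1/(B+1)})$, improved to $\Omega(d/\log d)$ at $B=1$ by Fotakis et al. (2026). The former becomes constant at logarithmic supply. For unit-demand buyers, Huang (2026) shows that per-copy prices lose a constant factor at every supply. With complements, our loss is unbounded and applies to arbitrary packages. Huang's bound, on the other hand, holds for fixed orders and every tie-breaking rule.

**Rounding.** The rank argument in Lemma 10 is in the spirit of Beck and Fiala (1981). Lemma 11 uses the hyperbolic cosine potential of Spencer (1977).

## 4 Notation and Preliminaries

For $\lambda\in\mathbb R^{\mathcal M}$, we write $\lambda(S)=\sum_{e\in S}\lambda_e$. Welfare is the sum of the revenue and the total utility $\mathrm{Util}$ of the buyers, and both are nonnegative. For $a>1$, the quantity $k(a^{1/k}-1)$ decreases in $k$ to $\ln a$. For $Y\ge0$ and $K>0$,

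$$\min\{Y,K\}\ge Y-Y^2/(4K).\tag{1}$$

If $Y$ is a sum of independent Bernoulli variables with mean at most $\mu$, then Markov's inequality for $(1+\varepsilon)^Y$ gives

$$\Pr[Y\ge(1+\varepsilon)\mu+s]\le(1+\varepsilon)^{-s}.\tag{2}$$

We also use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $X$ is a function of independent variables, and $X_{-b}$ is any function of all but the $b$-th one, then $\operatorname{Var}X\le\sum_b\mathbb E(X-X_{-b})^2$.

## 5 Pricing Single Copies: The Proofs of Theorems 1 and 2

A *ladder* sells the $j$-th copy of $e$ on its own at price $\alpha_er_e^{j-1}$, where $\alpha_e\ge0$ and $r_e>1$. Let $z_e$ be the number of copies of $e$ sold by the end, and put $\pi_e=\alpha_er_e^{z_e}$. If $e$ does not sell out, it is available throughout at a price of at most $\pi_e$.

**Lemma 6.** *If $\rho\ge1$ and $c(e)(r_e-1)\le\rho$ for all $e$, then*

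$$\rho\cdot\mathrm{ALG}\ge\mathrm{Util}+\sum_ec(e)\pi_e-\sum_ec(e)\alpha_e.$$

*Proof.* Copies are sold cheapest first, so the revenue from $e$ is $(\pi_e-\alpha_e)/(r_e-1)$. ∎

### 5.1 The Proof of Theorem 1

Draw an independent profile $\tilde v$, and let $(\tilde S_b)$ be an optimal allocation for it with $|\tilde S_b|\le d$. Define

$$w_e=\mathbb E\sum_{b:\,e\in\tilde S_b}\tilde v_b(\tilde S_b),\qquad \alpha_e=\frac{w_e}{2d\,c(e)},\qquad r_e=(2d)^{1/c(e)}.$$

Since $\sum_ew_e\le d\cdot\mathrm{OPT}$, we have $\sum_ec(e)\alpha_e\le\mathrm{OPT}/2$. If $e$ sells out, then $c(e)\pi_e=w_e$.

Let $u(v,z)$ be the best utility of valuation $v$ after sales $z$. It is nonincreasing in $z$. Against an adaptive adversary, the sales preceding buyer $b$ are independent of $v_b$. Hence her expected utility is at least $\mathbb E\,u(\tilde v_b,z)$, where $z$ is the final sales vector. If $Z$ is the set of sold-out items, then

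$$u(\tilde v_b,z)\ge\tilde v_b(\tilde S_b)-\pi(\tilde S_b\setminus Z)-|\tilde S_b\cap Z|\,\tilde v_b(\tilde S_b).$$

Indeed, either $\tilde S_b$ is available or the right side is nonpositive. We sum over $b$ and use the independence of $z$ and $\tilde v$ to obtain

$$\mathbb E[\mathrm{Util}]\ge\mathrm{OPT}-\mathbb E\sum_ec(e)\pi_e.$$

Lemma 6 with $\rho=B((2d)^{1/B}-1)\ge\ln4$ gives $\rho\,\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/2$. ∎

### 5.2 The Proof of Theorem 2

Put $r=(32m)^{1/(B+1)}$, $\rho=(B+1)(r-1)\ge1$ and $\theta=4\,\mathrm{OPT}/(Br)$. Since $Br\ge4$, we have $\theta\le\mathrm{OPT}$. Call $b$ *light* if $v_b(\mathcal M)\le\theta$, and *heavy* otherwise. Let $X$ be the optimal welfare of the light buyers.

**Case 1: $\mathbb EX\ge\mathrm{OPT}/2$.** Use the ladder

$$\alpha_e=\frac{\mathrm{OPT}}{8m\,c(e)},\qquad r_e=(32m)^{1/\max\{c(e),B+1\}}.$$

If an item with $c(e)>B$ sells out, then $c(e)\pi_e=4\,\mathrm{OPT}$. Otherwise every sold-out item has $\pi_e=\theta$, so each light buyer has utility at least $v_b(S)-\pi(S)$ for every $S$. For every realization and every order, it follows that

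$$\mathrm{Util}+\sum_ec(e)\pi_e\ge\min\{X,4\,\mathrm{OPT}\}.$$

Deleting a buyer lowers $X$ by at most her value in the optimal light allocation. These values are at most $\theta$ and sum to $X$. The Efron–Stein inequality gives $\operatorname{Var}X\le\theta\,\mathbb EX$, and thus $\mathbb EX^2\le2\,\mathrm{OPT}^2$. By (1) and Lemma 6,

$$\rho\,\mathbb E[\mathrm{ALG}]\ge\left(\tfrac12-\tfrac18-\tfrac18\right)\mathrm{OPT}=\mathrm{OPT}/4.$$

**Case 2: $\mathbb EX<\mathrm{OPT}/2$.** Now $\mathbb E\sum_{b\text{ heavy}}v_b(\mathcal M)>\mathrm{OPT}/2$. Offer $B$ copies of $\mathcal M$ at a price just above $\theta$, so that exactly the heavy buyers want one.

Suppose that the expected number of heavy buyers is at most $B/2$. A heavy buyer is served whenever fewer than $B$ others are heavy. This has probability at least $1/2$, independently of her valuation, so $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/4$.

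Otherwise, subsample the heavy buyers independently so that their number $H$ has mean $B/2$. Then $\mathbb EH^2\le B/2+B^2/4$, and (1) gives $\mathbb E\min\{H,B\}\ge B/4$. The expected revenue is at least $\theta B/4=\mathrm{OPT}/r$, and $r\le2\rho$. ∎

## 6 Nearly Linear Supply: The Proof of Theorem 3

We fix $\varepsilon\le1/20$ and construct a menu with expected welfare at least $(1-6\varepsilon)\mathrm{OPT}/2$. Rescaling $\varepsilon$ then proves the theorem.

A *type* is a pair $t=(S_t,v_t)$, with $v_t>0$, that some buyer draws with positive probability. Let $q_t>0$ be the expected number of buyers of type $t$. For $x\in\prod_t[0,q_t]$, the *load* of $e$ is $\ell_e(x)=\sum_{t:\,e\in S_t}x_t$, and $\operatorname{val}(x)=\sum_tv_tx_t$.

### 6.1 Plans and Perturbations

We first choose the kinds of packages and their prices, as if each kind had unlimited stock.

**Definition 7.** A *plan* consists of a family $\mathcal P$ of nonempty sets that includes all singletons, prices $p(P)>0$, and a vector $x\in\prod_t[0,q_t]$, such that:

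- Every nonempty $S\subseteq\mathcal M$ has a unique cheapest cover $C(S)$ by sets of $\mathcal P$, and this cover is a partition of $S$. We denote its price by $\operatorname{cost}(S)$.
- If $v_t>\operatorname{cost}(S_t)$, then $x_t=q_t$. If $v_t<\operatorname{cost}(S_t)$, then $x_t=0$.

A type is *tied* if $v_t=\operatorname{cost}(S_t)$. A set is *live* if it belongs to $C(S_t)$ for some tied $t$. The *box* of the plan consists of the vectors in $\prod_t[0,q_t]$ that agree with $x$ on all untied types. A second plan *refines* the first if its vector lies in this box and all its tied types are tied in the first. Refinement is transitive.

**Lemma 8.** *There is a plan with only singletons whose vector $x^0$ has loads at most $(1-3\varepsilon)c(e)$. Moreover, if $x$ lies in its box and $|\ell_e(x)-\ell_e(x^0)|\le\varepsilon c(e)$ for all $e$, then $\operatorname{val}(x)\ge(1-5\varepsilon)\mathrm{OPT}$.*

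*Proof.* Put $\eta=\varepsilon\min_tv_t/m$. Let $x^0$ solve

$$\max\ \sum_t(v_t-\eta|S_t|)\,x_t\qquad\text{s.t.}\quad \ell_e(x)\le(1-3\varepsilon)c(e),\quad 0\le x_t\le q_t.$$

Scaling the prophet's expected allocation shows that the optimum $V$ is at least $(1-\varepsilon)(1-3\varepsilon)\mathrm{OPT}$. Let $\xi\ge0$ be optimal multipliers of the load constraints, and price $\{e\}$ at $\xi_e+\eta$. By complementary slackness, this is a plan. By strong duality, $(1-3\varepsilon)\sum_e\xi_ec(e)\le V$.

A tied type has objective coefficient $\xi(S_t)$. Moving from $x^0$ to $x$ therefore changes the objective by $\sum_e\xi_e(\ell_e(x)-\ell_e(x^0))$. Thus

$$\operatorname{val}(x)\ge V-\frac{\varepsilon V}{1-3\varepsilon}\ge(1-5\varepsilon)\mathrm{OPT}.\qquad∎$$

Given numbers $g_t$ for the tied types, call a vector $x'$ of the box *aligned* with them if $x'_t=q_t$ when $g_t<0$, and $x'_t=0$ when $g_t>0$.

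**Lemma 9.** *Let $g:\mathcal P\to\mathbb R$, and let $x'$ be aligned with $g_t=\sum_{P\in C(S_t)}g(P)$. For sufficiently small $\delta>0$, the triple $(\mathcal P,p+\delta g,x')$ is a refinement with the same covers. A tied type remains tied exactly when $g_t=0$.*

*Proof.* There are finitely many strict inequalities to preserve, and all survive for small $\delta$. The cost of a tied type becomes $v_t+\delta g_t$. ∎

We will use the following consequence of linear programming duality.

> **(D)** For any numbers $D_t$ on the tied types, there are $\lambda\in\mathbb R^{\mathcal M}$ and a vector $x'$ in the box, with the same loads as $x$, such that $x'$ is aligned with $D_t+\lambda(S_t)$.

To see this, minimize $\sum_tD_tx'_t$ over the box subject to $\ell(x')=\ell(x)$, and let $\lambda$ be the multipliers. Since covers are partitions, $\lambda(S_t)=\sum_{P\in C(S_t)}\lambda(P)$.

### 6.2 Pruning, Thinning and Merging

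Order the items, and let $L=\lceil\log_2m\rceil$. The *$k$-blocks* partition the items into consecutive runs of length $2^k$, the last of which may be shorter. A plan has *level $k$* if every set of $\mathcal P$ lies in a $k$-block, and the cover of every tied type has at most one set in each $k$-block. The plan of Lemma 8 has level $0$. We raise the level in three steps.

**Lemma 10 (Pruning).** *A plan of level $k$ has a refinement with the same family, covers and loads, in which every $k$-block contains at most $m$ live sets.*

*Proof.* For each live $P$, consider the function $t\mapsto\mathbf 1[P\in C(S_t)]$ on the tied types. For sets in one block, these functions are nonzero and have disjoint supports, so they are linearly independent. If there are more than $m$, one of them, say $D$, lies outside the span of the $m$ functions $t\mapsto\mathbf 1[e\in S_t]$.

Apply (D) and Lemma 9 to $D$. Since $D_t+\lambda(S_t)$ is not identically zero, the number of tied types decreases. Repeat until no such block remains. ∎

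The next step is the core of the proof. Put

$$\beta=4L^2/\varepsilon,\qquad J=2L+1,\qquad A=4J\beta^2.$$

**Lemma 11 (Thinning).** *Consider a plan of level $k$ with loads at most $(1-\varepsilon)c(e)$ and at most $m$ live sets in each $k$-block. It has a refinement with the same family and covers, in which the load of each item $e$ changes by at most $\varepsilon c(e)/L$, and $e$ lies in at most $A\,c(e)/B$ live sets.*

*Proof.* Let $x$ be the given vector. For a vector $y$, define

$$H_e(y)=\cosh\frac{\beta(\ell_e(y)-\ell_e(x))}{c(e)},\qquad \Psi(y)=\sum_eH_e(y),\qquad W_t(y)=\sum_{e\in S_t}\frac{H_e(y)}{c(e)}.$$

Call $e$ *scarce* if $c(e)<mB$. We maintain a growing collection of *approved* sets, initially those with no scarce item. Let $k_t$ be the number of unapproved sets in $C(S_t)$.

We perform $J$ rounds of refinement. After $j$ rounds, the current vector $y$ will satisfy

$$\Psi(y)\le2^jm,\qquad W_t(y)\ge w_jk_t\ \text{ for every tied }t,\qquad\text{where } w_j=\frac{4^j}{mB}.\tag{3}$$

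This holds for $j=0$ and $y=x$, because each unapproved set contains a scarce item. For $j\le J$, the first inequality gives $H_e(y)\le2^{3L+1}$. Hence

$$|\ell_e(y)-\ell_e(x)|\le\frac{(3L+2)\ln2}{\beta}\,c(e)\le\frac{\varepsilon c(e)}L,\tag{4}$$

and in particular $\ell_e(y)\le c(e)$.

*One round.* Assume (3) for some $j<J$. Put $\tau=B/(4\beta^2)$ and

$$f(u)=\begin{cases}u-u^2/(2\tau),&0\le u\le\tau,\\ \tau/2,&u\ge\tau.\end{cases}$$

This function is concave and continuously differentiable, and $0\le f(u)\le u$. Let $u_P(y)$ be the sum of $y_t$ over the types that are tied at the start of the round and have $P\in C(S_t)$. Let $y'$ minimize

$$F=\Psi+w_j\sum_{P\text{ unapproved}}f(u_P)$$

over the current box. By (3) and $\ell_e(y)\le c(e)$,

$$\Psi(y')\le F(y)\le\Psi(y)+w_j\sum_{t\text{ tied}}y_tk_t\le\Psi(y)+\sum_ty_tW_t(y)\le2\Psi(y).$$

*First-order conditions.* For tied $t$, the derivative $\partial F/\partial y_t$ at $y'$ equals $\sum_{P\in C(S_t)}g(P)$, where

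$$g(P)=\sum_{e\in P}\frac\beta{c(e)}\sinh\frac{\beta(\ell_e(y')-\ell_e(x))}{c(e)}+w_jf'(u_P(y'))\,\mathbf 1[P\text{ unapproved}].$$

A minimizer over a box is aligned with its partial derivatives. Lemma 9 therefore gives a refinement with vector $y'$. We end the round by approving every $P$ with $u_P(y')\ge\tau$.

*Second-order conditions.* Let $t$ remain tied, and let $k'_t$ count the sets of $C(S_t)$ that are still unapproved. The derivative in coordinate $t$ is zero. Since $q_t>0$, we can change $y'_t$ by a small amount $\zeta$ in at least one direction.

For each of the $k'_t$ sets, $f$ is quadratic near $u_P(y')$, with second derivative $-1/\tau$. For a newly approved set, concavity bounds the change in $f$ by its linear term. The second derivative of $\Psi$ in this coordinate is at most $\beta^2W_t(y')/B$. So $F$ changes by at most

$$\frac{\zeta^2}2\left(\frac{\beta^2W_t(y')}B-\frac{w_jk'_t}\tau\right)+o(\zeta^2).$$

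Minimality forces $W_t(y')\ge4w_jk'_t$. This establishes (3) for $j+1$.

*Counting live sets.* After $J$ rounds, $W_t(y)\le\Psi(y)/B\le2^Jm/B<w_J$, because $2^J>m^2$. By (3), every live set is now approved.

In each round, $\sum_{P\ni e}u_P(y')\le\ell_e(y')\le c(e)$, so at most $c(e)/\tau$ sets containing $e$ become approved. A scarce item thus lies in at most $Jc(e)/\tau=A\,c(e)/B$ live sets. Any other item lies in at most $m\le c(e)/B$ live sets. The load bound is (4). ∎

**Lemma 12 (Merging).** *A plan of level $k$ has a refinement of level $k+1$ with the same loads. Its new sets are the unions $P\cup P'$ of live sets lying in different $k$-blocks of the same $(k+1)$-block.*

*Proof.* List these unions as $T_1,T_2,\dots$. None belongs to $\mathcal P$, and each determines its two parts. Tentatively price each union at the sum of the prices of its parts.

Splitting the unions in a cover preserves its price. Hence the cheapest covers of a set $S$ are now exactly those obtained from $C(S)$ by replacing disjoint pairs with listed unions. All of them are partitions, and different ones use different collections of unions.

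Put $D(T_i)=-2^{-i}$, and $D=0$ on the old sets. For tied $t$, any two sets of $C(S_t)$ in one $(k+1)$-block form a listed union. Let $C'(S_t)$ be the result of merging all these pairs, and put $D_t=\sum_{T\in C'(S_t)}D(T)$. Take $x'$ and $\lambda$ from (D). Add $\delta(D(P)+\lambda(P))$ to the price of every set $P$, for sufficiently small $\delta>0$.

The term $\lambda$ contributes equally to all partitions of $S$, and the numbers $2^{-i}$ have distinct subset sums. Every $S$ therefore has a unique cheapest cover again, and it is a partition. For a previously tied type, this cover is $C'(S_t)$, and it costs $v_t+\delta(D_t+\lambda(S_t))$. Untied types keep their strict inequalities. Thus $x'$ and the new prices form the required plan. ∎

Starting from Lemma 8, we prune, thin and merge for $k=0,\dots,L-1$. The load of $e$ changes by at most $\varepsilon c(e)$ in total, so Lemma 11 applies throughout. The final plan $(\mathcal P,p,x)$ has these properties:

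1. $\ell_e(x)\le(1-2\varepsilon)c(e)$ for all $e$, and $\operatorname{val}(x)\ge(1-5\varepsilon)\mathrm{OPT}$.
2. Every tied type has $C(S_t)=\{S_t\}$ and $v_t=p(S_t)$.
3. Item $e$ lies in at most $1+LAm\,c(e)/B$ sets of $\mathcal P$.
4. $|\mathcal P|\le m+(m-1)m^2\le m^3$.

For Property 3, each level pairs at most $A\,c(e)/B$ live sets containing $e$ with at most $m$ live sets of the adjacent block. For Property 4, two nonempty blocks are joined $m-1$ times in total.

### 6.3 Stocking the Packages

Put $s=\lceil\ln(m^3/\varepsilon)/\ln(1+\varepsilon)\rceil$. Given numbers $\mu_P\ge0$ with $\sum_{P\ni e}\mu_P\le\ell_e(x)$, we stock

$$n_P=\lceil(1+\varepsilon)\mu_P\rceil+s$$

copies of each $P\in\mathcal P$. By Properties 1 and 3, this uses at most $(1-\varepsilon)c(e)+2(s+1)LAm\,c(e)/B$ copies of $e$. It is therefore a packaged menu whenever

$$B\ge2(s+1)LAm/\varepsilon,$$

and the right side is $O(\varepsilon^{-4}m\log^7(m/\varepsilon))$.

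Write $\operatorname{val}(x)=V_>+V_=$, where $V_>$ comes from the types with $v_t>\operatorname{cost}(S_t)$ and $V_=$ from the tied types. We give one menu for each part.

**Collecting $V_>$.** Let $\mu_P$ be the sum of $q_t$ over the types with $v_t>\operatorname{cost}(S_t)$ and $P\in C(S_t)$. Multiply all prices by a factor slightly above $1$, so that exactly these types wish to buy.

Fix a buyer $b$. By (2) and Property 4, with probability at least $1-\varepsilon$, every $P$ belongs to the desired covers of fewer than $n_P$ other buyers. This event is independent of the type of $b$. When it occurs, everyone who wishes to buy obtains her cover, in every order. The expected welfare is at least $(1-\varepsilon)V_>$.

**Collecting $V_=$.** By Property 2, distinct tied types have distinct bundles. Put $\mu_{S_t}=x_t$ for tied $t$, put $\mu_P=0$ otherwise, and keep the prices $p$. A buyer of tied type $t$ buys a copy of $S_t$ whenever one remains. If $N_t$ such buyers arrive, at least $\min\{n_{S_t},N_t\}$ copies are sold, to them or to others.

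Mark each of these buyers independently with probability $x_t/q_t$. Then

$$\min\{n_{S_t},N_t\}\ge\sum_b\mathbf 1[b\text{ is marked}]\cdot\mathbf 1[\text{fewer than }n_{S_t}\text{ others are marked}].$$

By independence and (2), the right side has expectation at least $(1-\varepsilon)x_t$. Each copy earns $v_t$, so the expected revenue is at least $(1-\varepsilon)V_=$.

The better of the two menus has expected welfare at least $(1-\varepsilon)\operatorname{val}(x)/2\ge(1-6\varepsilon)\mathrm{OPT}/2$. ∎

## 7 Lower Bounds: The Proof of Theorem 4

Fix an integer $R\ge2$, and put $\Lambda=2R^3$ and $h=\Lambda^{R+1}$. We construct an instance on which every packaged menu has ratio $\Omega(R)$.

A *shape* is a vector $a$ of $h$ positive integers with sum $2h$. The *slack* of a vector $\psi\in[0,\infty]^h$ is

$$\sigma(\psi)=1-\min_a\langle a,\psi\rangle=1-\sum_i\psi_i-h\min_i\psi_i.$$

### 7.1 A Game with Few Prices

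There are $h$ classes. Class $i$ has a known set $G_i$ of at most $R$ nonnegative numbers and a current price $\psi_i\in G_i\cup\{\infty\}$. In each move, a player chooses a shape $a$ with $\langle a,\psi\rangle\le1$. An opponent may then raise any of the prices. The opponent must ensure that, for each $i$, the sum of $a_i$ over all moves never exceeds a given number $K$. The game ends when $\sigma(\psi)<0$.

**Lemma 13.** *The player can end the game within $O(K/R)$ moves.*

*Proof.* Write $\mu=\min_i\psi_i$ and $\sigma=\sigma(\psi)$. Both $\mu+\sigma/h$ and $\mu+2\sigma$ are nonincreasing. Call class $i$ *cheap* if $\psi_i\le\mu+\sigma/h$. The set of cheap classes only shrinks, and it is nonempty until the game ends.

To *flood class $i$ at speed $k\le h$* is to play one unit in every class, $k$ further units in class $i$, and $h-k$ further units in a cheapest class. This is legal when $k(\psi_i-\mu)\le\sigma$. It can be done at most $K/k$ times.

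*Halving the slack.* From a state with parameters $\mu_0$ and $\sigma_0>0$, we reach $\sigma\le\sigma_0/2$ within $4K/\Lambda$ moves, as follows. Put $z_j=\sigma_0\Lambda^{-j}$. While $\sigma>\sigma_0/2$, take a cheapest class $i$. Its price is at most $\mu_0+\sigma_0/h=\mu_0+z_{R+1}$. Since $|G_i|\le R$, there is $j\in\{0,\dots,R\}$ with

$$G_i\cap(\mu_0+z_{j+1},\,\mu_0+z_j]=\emptyset.$$

Flood $i$ at speed $\Lambda^{j+1}/2$ as long as $\psi_i\le\mu_0+z_{j+1}$ and $\sigma>\sigma_0/2$. These moves are legal, and there are at most $2K\Lambda^{-j-1}$ of them.

Every flood except the last raises $\psi_i$, and so lowers $\sigma$, by at least $z_j-z_{j+1}\ge\sigma_0\Lambda^{-j}/2$. The numbers $\Lambda^{-j}$ of these floods therefore sum to at most $1$. Including the last flood, we use at most $4K/\Lambda$ moves.

*One round.* Let $\mu_0,\sigma_0$ now be the parameters at the start of a round. For each cheap class $i$, let $t_i$ be the largest element of $G_i$ that is at most $\mu_0+2\sigma_0$. Choose a cheap class $i$ that minimizes $t_i$, and put $t=t_i$. Flood it at speed $\Lambda$ as long as $\psi_i\le t\le\mu+\sigma/\Lambda$. This takes at most $K/\Lambda$ moves, all legal.

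If $\psi_i$ exceeds $t$, then it exceeds $\mu_0+2\sigma_0$. It has then risen by more than $\sigma_0$, and the game is over. Otherwise we reach parameters $\mu_1,\sigma_1$ with $t>\mu_1+\sigma_1/\Lambda$. We halve the slack $\lceil\log_2(4\Lambda)\rceil$ times, stopping early if $\sigma\le0$. If the game is still running, then

$$\mu+2\sigma\le\mu_1+\frac{\sigma_1}h+\frac{\sigma_1}{2\Lambda}<t.$$

By the choice of $t$, the number $|G_{i'}\cap[0,\mu+2\sigma]|$ has dropped for every class $i'$ that is still cheap. For a cheap class, this number lies between $1$ and $R$. So there are at most $R$ rounds, and the total number of moves is $O(RK\log\Lambda/\Lambda)=O(K/R)$. ∎

### 7.2 From the Game to Packaged Menus

**Lower-Bound Instance.** Put

$$N=2h^3(2h^4)^{2h}B,\qquad K=NB,\qquad Q=\left(\frac N{2h^3}\right)^{2h},\qquad q=\frac{2K}Q\le1.$$

There are $h$ disjoint classes $V_1,\dots,V_h$ of $N$ items, and every item has $B$ copies. Thus $m=hN=(2h^4)^{2h+1}B$. For every set of $2h$ items that meets all classes, there is one buyer who wants that set. Independently, she is *active* with probability $q$. Her value is $1$ if she is active and $0$ otherwise. Each class has $K$ copies in total, so at most $K$ buyers can be served.

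**Finding Active Buyers.** Given a shape $a$ and sets $U_i\subseteq V_i$ of size $N/h^2$, the number of bundles with $a_i$ items in each $U_i$ is $\prod_i\binom{N/h^2}{a_i}\ge Q$. A *search* calls previously uncalled buyers with such bundles until one is active.

Consider a sequence of searches in which every active buyer found is served. If a search runs out of buyers, then at most $K$ of the first $Q$ buyers called were active. For any adaptive order, the number of active buyers among the first $Q$ is binomial with mean $2K$. By Chebyshev's inequality, some search fails with probability at most $2/K$.

**The Prophet.** Search repeatedly with the shape $(2,\dots,2)$, among items that still have a free copy. Until $K/4$ buyers are served, at least $N/2$ items of each class qualify. Hence

$$\mathrm{OPT}\ge(1-2/K)K/4\ge K/8.$$

**Irregular Sales.** Fix a packaged menu, and call a package *large* if it has more than $h^2$ items. A sale is *irregular* if the buyer takes a large package, or if two items of her bundle lie together in some package of the menu that is not large.

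There are at most $K/h$ large packages. The other packages contain at most $h^3K$ pairs of items, and each pair lies in at most $m^{2h-2}$ bundles. In any order, the expected number of irregular sales is at most

$$\frac Kh+q\,h^3K\,m^{2h-2}=\frac Kh+2hB^2(2h^4)^{2h}=\frac Kh+\frac K{h^2}.\tag{5}$$

Let $\pi(e)$ be the lowest price of an unsold package containing $e$, or $\infty$ if there is none. A bundle $S$ costs at most $\sum_{e\in S}\pi(e)$. In a regular sale, the items of $S$ are covered by distinct packages. The package used for $e$ then has price exactly $\pi(e)$.

**Class Prices.** At any time, let $U_i$ consist of $N/h^2$ items of $V_i$ with the smallest values of $\pi$, and put $\phi_i=\max_{e\in U_i}\pi(e)$.

At most $K$ packages of the original menu meet $V_i$. Sort them by price, and let $G_i$ consist of the prices at the positions divisible by $K/R$. Let $\psi_i$ be the smallest element of $G_i\cup\{\infty\}$ that is at least $\phi_i$. Then $|G_i|\le R$, and both $\phi_i$ and $\psi_i$ are nondecreasing over time.

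**Observation 14.** *At any time, at most $K/R+K/h^2$ unsold packages meet $V_i$ and have price below $\psi_i$.*

*Proof.* Those with price below $\phi_i$ contain an item $e\in V_i$ with $\pi(e)<\phi_i$. There are fewer than $N/h^2$ such items, each in at most $B$ packages. The packages with price in $[\phi_i,\psi_i)$ occupy consecutive positions of the sorted list, none divisible by $K/R$. ∎

**The Arrival Order.** To *play* a shape $a$ with $\langle a,\phi\rangle\le1$, the adversary searches with $a$ and the current sets $U_i$. The active buyer it finds can afford her bundle and is served. If a search fails, the adversary finishes in any order. This adds at most $(2/K)\cdot K=2$ to the expected welfare. Otherwise it proceeds in three stages.

1. It follows Lemma 13 with the prices $\psi$. The moves can be played because $\phi\le\psi$. Each uses at least $a_i$ of the $K$ copies in class $i$, so the condition on the opponent holds. After $O(K/R)$ sales, it reaches a vector $\psi^*$ with $\sigma(\psi^*)<0$.

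2. While $\sigma(\phi)\ge0$, it plays any shape with $\langle a,\phi\rangle\le1$. For each $i$ with $\phi_i<\psi_i^*$, a regular sale removes a package that meets $V_i$ and has price below $\psi^*_i$. By Observation 14, after $K/R+K/h^2$ regular sales we would have $\phi\ge\psi^*$. The stage therefore ends by then, with $\sigma(\phi)<0$.

3. It calls the remaining buyers in any order. At the start of this stage, let $Z$ contain the items $e\in V_i$ with $\pi(e)<\phi_i$, over all $i$. Then $|Z|<N/h$. A regular sale of a bundle disjoint from $Z$ would cost more than $1$. So this stage has at most $|Z|B<K/h$ regular sales.

**Competitive Ratio.** Adding (5) gives $\mathbb E[\mathrm{ALG}]=O(K/R)$, while $\mathrm{OPT}\ge K/8$. The ratio is $\Omega(R)$, and $\log h=\Theta(R\log R)$.

For the first part of Theorem 4, take the largest $R$ with $2h\le d$. For the second, take the largest $R$ with $(2h^4)^{2h+1}\le m/B$, and add unrequested items to reach $m$. Deleting those items from all packages does not affect any buyer. ∎

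## 8 Conclusion

For constant supply, packaged menus achieve the known rates of static bundle pricing on a much larger class of valuations. The difference appears when one asks for a constant ratio: for single-minded buyers, overbooking reduces the required supply from nearly linear to at most logarithmic.

Three questions remain. First, for $\log m\le B\le\sqrt m$, our bounds on the ratio are $\Omega(\log\log m/\log\log\log m)$ and $O(\log m)$, and we do not know the correct order. Second, Theorem 3 might extend to arbitrary valuations or admit an efficient construction. Third, our lower bound chooses the order adaptively, and the supply threshold for random order is open.
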